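\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mma}{\textsc{MaxMinAbsorb}\xspace}
\newcommand{\qa}{\textsc{QuotaAbsorb}\xspace}
\newcommand{\topdecay}{\textsc{TopDecay}\xspace}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Balanced Slates in Liquid Democracy:\\ Factor 8 in Every Network, Exact Stability under Reciprocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When representatives are selected from a delegation network, they absorb the votes that reach them, so the selection changes the very power on which it is meant to be based. We show that selection and power can always be reconciled up to a constant factor. In every weighted directed delegation network, and for every quota $q$, there is a slate in which each member absorbs at least $q$ votes in expectation, while no outsider would absorb $8q$ votes by joining. Such a slate can be computed deterministically in polynomial time, and $8$ cannot be replaced by a constant below $2$. For reciprocal networks, which include all undirected and all acyclic graphs, we prove exact stability: with $n$ voters, some slate of size $k$ leaves no outsider with more than $n/(k+1)$ votes. Among strongly connected networks without decay, reciprocity is also necessary for this guarantee to hold under all voting weights and all sets of eligible candidates.
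\end{abstract}

\section{Introduction}

In \emph{liquid democracy}, participants may pass their votes to others, who may pass them on in turn \cite{behrens}. The resulting network records who trusts whom, which makes it a natural basis for choosing a small group of participants to speak for the rest. This is the \emph{peer selection problem} \cite{boldi,networks}. One would like each selected participant to have substantial support, and no participant with much greater support to be left out.

Grossi et al.\ \cite{grossi} measure support by Random Walk Decay centrality \cite{rwd}, the expected number of votes that reach a node. They also point out that a selected participant has no reason to delegate, and should therefore \emph{absorb} the votes that arrive. Their rule \mma selects $k$ nodes so as to maximize the power of the weakest member under absorption. They show that the rule treats cliques proportionally but is NP-hard, and they ask for a mechanism that retains its properties and runs in polynomial time on general graphs.

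Absorption makes the problem circular. A new member takes votes away from members further downstream, who may then no longer deserve a seat. Removing those members releases votes, which may collect at some outsider. In an acyclic graph these effects can be settled in topological order. With cycles and split delegations, it is not clear that a slate with strong members and no much stronger outsider exists at all.

The condition on outsiders has a counterpart in multiwinner elections, namely \emph{local stability} \cite{aziz}: no large group should prefer one outsider to the entire committee. Exactly stable committees need not exist, although they do in one-dimensional domains such as single-peaked and single-crossing preferences \cite{aziz,pierczynski}. For arbitrary rankings, some committee of size $k$ limits the support of each outsider to $cn/k$. The constant has been lowered from $c=16$ \cite{jiang} to $9.83$ \cite{six} and, by a fixed-point argument, to $4.92$ \cite{song,exposition}. These theorems apply to delegation networks, and for stability alone the last constant is smaller than our $8$. However, they place no lower bound on the support of the members, which is the concern behind \mma. Stability is preserved when members are added and support is preserved when members are removed, so the difficulty lies in obtaining both.

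\smallskip
\textbf{Our Contributions.}
{\em First}, we prove that both requirements can be met within a factor of $8$ in every delegation network, regardless of its size, weights and decay factor (Theorem~\ref{thm:main}). The slate is found by a deterministic polynomial-time rule, \qa. No factor below $2$ is possible (Theorem~\ref{thm:lower}).
{\em Second}, we address the question of \cite{grossi}. The objective of \mma cannot be retained, as it is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem~\ref{thm:hard}). In their setting, \qa with quota $n/k$ selects at most $k$ members, each with a full quota, and satisfies their proportionality axiom. Its output can be completed to exactly $k$ members so that stability and a stronger proportionality axiom hold, although completion may reduce the members' power (Theorem~\ref{thm:entitlement}).
{\em Third}, we show that reciprocal networks always admit exactly stable slates, with the optimal threshold $n/(k+1)$ (Theorem~\ref{thm:reciprocal}). On unweighted reciprocal graphs, the threshold $n/k$ is attainable in polynomial time (Theorem~\ref{thm:hare}).
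{\em Finally}, among strongly connected networks without decay, we characterize reciprocity as the condition under which exact stability is guaranteed for all weights and candidate sets (Theorem~\ref{thm:char}).

\section{Model and Terminology}

A \emph{delegation network} consists of a set $V$ of $n$ nodes, a nonnegative $V\times V$ matrix $P$ with row sums at most $1$, and \emph{voting weights} $\mu(v)\ge 0$ with total $M$. A vote located at $u$ moves to $v$ with probability $P(u,v)$ and stops with the remaining probability. We write $\Prob_u$ for the law of this walk started at $u$, and $\tau_A\in\{0,1,\dots,\infty\}$ for the first time it visits a set $A$. The \emph{edges} are the pairs with $P(u,v)>0$, and \emph{components} are strongly connected components. In algorithmic statements, all input numbers are rational and written in binary.

A simple directed graph $G$ with a \emph{decay factor} $\alpha\in(0,1]$ defines the network with $\mu\equiv1$ and $P(u,v)=\alpha/\deg^+(u)$ for each edge $(u,v)$. We reserve the word \emph{graph} for this unweighted case. A graph is \emph{functional} if its out-degrees are at most one.

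A \emph{slate} is a possibly empty set $S\subseteq V$. Its nodes are \emph{members}, and the other nodes are \emph{outsiders}. The \emph{power} of $v$ under $S$ is
\[
p_S(v)=\sum_{u\in V}\mu(u)\,\Prob_u\big[\tau_v<\tau_{S\setminus\{v\}}\big].
\]
For a member, this is the expected weight that it absorbs. For an outsider, it is the expected weight that it would absorb after joining. In a graph, $p_S(v)$ is the Random Walk Decay centrality of $v$ once the outgoing edges of $S$ are deleted. We will repeatedly use two immediate facts:
\begin{equation}\label{eq:basic}
p_{S'}(v)\le p_S(v)\quad\text{whenever } S\subseteq S',
\qquad\qquad
\sum_{v\in S}p_S(v)\le M .
\end{equation}
The rule \mma takes a graph and an integer $k$, and maximizes $\min_{v\in S}p_S(v)$ over slates of size $k$. It is defined in \cite{grossi} in the limit $\alpha\to1$, which is our case $\alpha=1$. Throughout, $1\le k\le n$.

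\section{Balanced Slates and their Semantics}

Fix a \emph{quota} $q>0$. The first axiom asks that every seat be backed by that many votes.
\begin{description}
\item[Quota Support] Every member $v\in S$ has $p_S(v)\ge q$.
\end{description}
The second axiom, with a parameter $c\ge1$, limits the power of those who are left out.
\begin{description}
\item[$c$-Stability] Every outsider $v\notin S$ has $p_S(v)\le cq$.
\end{description}
A slate is \emph{$c$-balanced} if it satisfies both. By \eqref{eq:basic}, Quota Support at $q=M/k$ implies $|S|\le k$.

Balance has three readings. As a statement about \emph{centrality}, it says that the slate consists, up to the factor $c$, of the most powerful nodes in the network that the slate itself induces. As a statement about \emph{elections}, let each vote rank the nodes in the order in which it first visits them, as in the Markov chain choice model \cite{blanchet}. Then $p_S(v)$ is the weight that ranks an outsider $v$ above all members, and $c$-Stability is approximate local stability. As a statement about \emph{incentives}, suppose that standing as a representative costs $q$ and pays the absorbed weight. A balanced slate is then an approximate pure equilibrium: no member makes a loss, and no outsider could earn more than $c$ times the cost.

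The rules studied in \cite{grossi} are not $c$-stable at $q=n/k$ for any constant $c$. Take $\alpha=1$. On a path, the rule \topdecay, which picks the $k$ most central nodes of the original graph, selects the last $k$ nodes and leaves an outsider with power $n-k$. For \mma, let $n-k-1$ nodes delegate to a hub that delegates to $k\ge2$ sinks. Every slate of size $k$ other than the set of sinks has a member of power $1$. The rule therefore omits the hub, whose power is $n-k$.

Nor does approximating the max-min objective offer a tractable alternative. The following follows from a variant of the reduction in \cite{grossi}.

\begin{theorem}\label{thm:hard}
For every fixed $\varepsilon>0$, it is NP-hard to approximate the optimal value of \mma within a factor of $n^{1-\varepsilon}$, even on acyclic graphs.
\end{theorem}

\section{Balanced Slates in General Networks}\label{sec:general}

Consider the following \emph{sequential selection}. Initially every node is on the slate. The nodes are then examined one at a time. An examined node is \emph{dropped} if its power under the current slate is below $q$, and \emph{kept} otherwise. Later removals can only increase the power of a kept node, so every order of examination yields Quota Support.

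Stability depends on the order. It is tempting to drop the weakest node first, as in the single transferable vote. But let $r$ nodes of weight $2$ delegate with certainty to a node of weight $1$, and let $q=3$. The center is dropped first, all other nodes follow, and the center ends up as an outsider with power $2r+1$. A good order has to anticipate how many votes a dropped node can collect later.

\subsection*{\qa: A Method for Balanced Representation}

\qa is a sequential selection that treats the components in topological order. Each component is viewed as a network of its own, weighted by the votes that enter it. We describe the order within a component under the assumption that all row sums of $P$ are below $1$. The appendix shows how to arrange this by a perturbation that changes no decision.

The order is defined by tracing votes back toward their origin. Let $m$ be the PageRank vector, that is, the solution of $m(v)=1+\sum_u m(u)P(u,v)$. The \emph{backward walk} moves from $v$ to $u$ with probability
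\[
P^*(v,u)=m(u)P(u,v)/m(v),
\]
and stops with the remaining probability $1/m(v)$. Each visit to a node $u$, including the initial one, has \emph{cost} $\mu(u)/m(u)$. For a backward walk from $v$, consider its visits strictly before it first hits a set $A$. Let $t_A(v)$ be their expected total cost, and let $R_A(v)$ be the expected number of those visits that are to $v$, divided by $m(v)$. We will see that $p_A(v)=t_A(v)/R_A(v)$ for $v\notin A$.

The rule works in phases. At the start of a phase, let $K$ be the set of nodes kept so far and let $U\neq\emptyset$ be the set of unexamined nodes.
\begin{enumerate}
\item For each $v\in U$, compute its \emph{slack}
\begin{equation}\label{eq:slack}
\gamma(v)=\max\big\{\,8qR_B(v)-t_B(v)\;:\;K\subseteq B\subseteq (K\cup U)\setminus\{v\}\,\big\}.
\end{equation}
\item Let $D=\max_{v\in U}\gamma(v)$. If $D\le0$, examine the nodes of $U$ in any order and stop. Otherwise, let $W=\{v\in U:\gamma(v)>\frac23D\}$ and $A_0=K\cup(U\setminus W)$.
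\item For $i=1,\dots,|W|$, choose $x_i\in W\setminus A_{i-1}$ maximizing $t_{A_{i-1}}(x_i)$, and put $A_i=A_{i-1}\cup\{x_i\}$.
\item Examine the nodes of $W$ in the reverse order $x_{|W|},\dots,x_1$.
\end{enumerate}

The slack measures how much future change a node can tolerate. If, for the final slate $S$, the cost $t_S$ is below $\gamma(v)$ on all of $U$, then the power of $v$ as an outsider is below $8q$. Nodes with a large slack can thus be examined early. Steps 3 and 4 keep the final costs small. They adapt the two-pass argument by which Chv\'atal and Lov\'asz \cite{chvatal} showed that every digraph has a quasi-kernel. The maximum in \eqref{eq:slack} ranges over exponentially many sets, but it is the value of an optimal stopping problem and can be computed by linear programming.

\begin{theorem}\label{thm:main}
For every delegation network and every quota $q>0$, \qa returns a slate $S$ with
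\[
p_S(v)\ge q\quad\text{for all }v\in S,
\qquad\qquad
p_S(v)<8q\quad\text{for all }v\notin S .
\]
It is deterministic and runs in polynomial time. On acyclic networks, $8$ can be replaced by $1$. The same statements hold if each node $v$ has its own quota $q_v>0$.
\end{theorem}

Some loss is unavoidable once there are cycles, even if everyone names a single proxy. The example behind the next theorem is a network version of the cyclic elections in \cite{aziz,jiang}.

\begin{theorem}\label{thm:lower}
For every $c<2$ there are a functional graph with $\alpha=1$ and an integer $k$ such that no slate of size at most $k$ is $c$-stable at $q=n/k$. In particular, no slate is $c$-balanced. On the other hand, every functional graph has a $2$-balanced slate for every quota and decay factor.
\end{theorem}

We now turn to proportionality on graphs. The first axiom below is the one established for \mma in \cite{grossi}. The second, from \cite{networks}, implies the first. Every node counts as reachable from itself.
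\begin{description}
\item[Clique-Entitlement] If $C$ is a clique with no edges to or from the other nodes, then $|S\cap C|\ge\lfloor k|C|/n\rfloor$.
\item[Group-Entitlement] For every integer $\ell\ge1$ and every $Z\subseteq V$ with $|Z|\ge\ell n/k$, if at least $\ell$ nodes are reachable from all nodes of $Z$, then at least $\ell$ members are reachable from some node of $Z$.
\end{description}

\begin{theorem}\label{thm:entitlement}
Let $S$ be the output of \qa on a graph, with $q=n/k$. Then $|S|\le k$, and if $\alpha=1$, then $S$ satisfies Clique-Entitlement. For every $\alpha$, the slate $S$ can be extended in polynomial time to a slate of size exactly $k$ that satisfies $8$-Stability and Group-Entitlement.
\end{theorem}

\qa also reproduces the behavior that motivated \mma. On a path with $\alpha=1$ and $n$ divisible by $k$, it examines the nodes from first to last and keeps those at positions $n/k,2n/k,\dots,n$.

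\section{Exact Stability in Reciprocal Networks}

The cycles in Theorem~\ref{thm:lower} carry votes in one direction only. We show that, without cycles that favor a direction, no approximation of stability is needed.

Call a network \emph{reciprocal} if the walk is reversible within each component $C$. This means that there are numbers $\pi(v)>0$ with
\begin{equation}\label{eq:rev}
\pi(u)P(u,v)=\pi(v)P(v,u)\qquad\text{for all }u,v\in C.
\end{equation}
Edges between components are unrestricted. A graph is reciprocal exactly when every edge on a directed cycle is accompanied by the opposite edge, in which case $\pi(v)=\max\{1,\deg^+(v)\}$ works. Thus undirected graphs and acyclic graphs are reciprocal for every decay factor. These networks have no one-dimensional structure in general. On a complete graph, for instance, every ranking of the nodes occurs.

The result below also allows only some nodes to be \emph{eligible}. Slates then consist of eligible nodes, stability is required only for eligible outsiders, and $k$ is at most the number of eligible nodes.

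\begin{theorem}\label{thm:reciprocal}
In every reciprocal network, with any set of eligible nodes, the following hold.
\begin{enumerate}
\item[(a)] For every $q>0$ there is a $1$-stable slate $S$ with $\sum_{v\in S}p_S(v)\ge q|S|$.
\item[(b)] For every $k$ there is a slate of size $k$ under which every eligible outsider has power at most $M/(k+1)$.
\end{enumerate}
\end{theorem}

In (a), the members reach the quota on average rather than individually. Part (b) is local stability at the Droop quota, as defined in \cite{aziz}. Its bound is optimal, as $k+1$ isolated nodes of equal weight show.

The proof maximizes an energy in which the voters attract the members and the members repel each other, in the manner of weighted Fekete points \cite{saff}. The key identity says that the power of an outsider in excess of $q$ is proportional to the expected gain in energy from a random exchange: the outsider joins, starts a walk, and the next node of the enlarged slate that the walk visits leaves. Every local optimum is therefore stable. As with local search for Proportional Approval Voting \cite{lspav}, the gap between $n/(k+1)$ and $n/k$ gives an efficient algorithm.

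\begin{theorem}\label{thm:hare}
Given an unweighted reciprocal graph, a decay factor $\alpha\in(0,1]$ and an integer $k$, one can compute in polynomial time a slate of size $k$ under which every outsider has power less than $n/k$.
\end{theorem}

We conclude with a converse. That reversibility can be detected on triples of nodes is in the spirit of the cyclic identity for hitting times \cite{ctw}.

\begin{theorem}\label{thm:char}
Suppose that $P$ is strongly connected and all its row sums equal $1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $P$ is reciprocal.
\item[(ii)] The conclusion of Theorem~\ref{thm:reciprocal}(b) holds for all voting weights, all sets of eligible nodes and all $k$.
\item[(iii)] That conclusion holds for all voting weights, all sets of three eligible nodes and $k=1$.
\end{enumerate}
\end{theorem}

\section{Conclusions and Discussion}

Every delegation network has a slate that agrees, within a constant factor, with the distribution of power that the slate itself creates, and such a slate can be found efficiently. When delegation has no preferred direction around cycles, stability can be made exact. Since the network is an arbitrary finite Markov chain, Theorem~\ref{thm:main} also gives approximate pure equilibria for market entry with arbitrary positive entry costs under the Markov chain choice model.

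Three questions remain open. The best factor for balance in general networks lies between $2$ and $8$. Our balanced slates have a prescribed quota rather than a prescribed size, and we do not know whether every size $k$ admits a slate whose weakest member is within a constant factor of its strongest outsider. Finally, we do not know whether the slates of Theorem~\ref{thm:reciprocal}(b) can be computed in polynomial time.

\appendix
\section*{Technical Appendix}

\subsection*{Two Reductions}

Order the components so that every edge between different components points forward.

\begin{lemma}\label{lem:comp}
Let $C$ be a component and let $S^-$ be a set of nodes in earlier components. For $v\in C$, put $\mu_C(v)=p_{S^-\cup C}(v)$. Suppose that the members of a slate $S$ in earlier components are exactly $S^-$. Then, for every $v\in C$, the power $p_S(v)$ equals the power of $v$ under $S\cap C$ in the network $(C,P|_{C\times C},\mu_C)$.
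\end{lemma}
\begin{proof}
A walk visits only earlier components before it enters $C$, and it never returns after leaving $C$. The expected weight that first visits $C$ at $v$ without having visited $S^-$ is $\mu_C(v)$. Apply the strong Markov property at $\tau_C$.
\end{proof}

\begin{lemma}\label{lem:damp}
For every $\delta>0$ one can compute in polynomial time a number $\beta\in(0,1)$ such that the powers $p^\beta$ in the network $(V,\beta P,\mu)$ satisfy $p_S(v)-\delta\le p^\beta_S(v)\le p_S(v)$ for all $S$ and $v$.
\end{lemma}
\begin{proof}
Let $F$ be the event $\tau_v<\tau_{S\setminus\{v\}}$. Then
\[
0\le p_S(v)-p_S^\beta(v)=\sum_u\mu(u)\,\E_u\big[1-\beta^{\tau_v};F\big]\le(1-\beta)\sum_u\mu(u)\,\E_u[\tau_v;F].
\]
Let $Z$ be the set of nodes outside $S\cup\{v\}$ from which $v$ is reachable without visiting $S\setminus\{v\}$. On $F$, the walk stays in $Z$ before time $\tau_v$. Let $\rho$ be the smallest positive entry of $P$, or $1$ if there is none. From any node of $Z$, the walk leaves $Z$ within $n$ steps with probability at least $\rho^n$. Hence $\E_u[\tau_v;F]\le n\rho^{-n}$, and it suffices to choose $\beta$ with $(1-\beta)Mn\rho^{-n}\le\delta$.
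\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hard}}

We reduce from Independent Set. Take an undirected graph with $s\ge2$ vertices and $e$ edges, and a target size $r\le s$. For each vertex, create a \emph{vertex node} and $L$ \emph{leaves} that delegate to it. For each edge, create $s+1$ \emph{sinks}, each of which receives an edge from both corresponding vertex nodes. The resulting graph is acyclic and its out-degrees are below $s^2$. Put $k=r+e(s+1)$.

If there is an independent set of size $r$, select it together with all sinks. Each selected vertex node has power $L+1$. Each sink has an unselected vertex node as an in-neighbor, so its power is at least $L/s^2$.

Conversely, suppose that all members of a slate of size $k$ have power greater than $1$. Then no leaf is selected. So at least $r$ vertex nodes are selected, and at most $s$ sinks are not. Every edge therefore has a selected sink. That sink has power greater than $1$ only if one of its two vertex nodes is unselected. Hence the selected vertex nodes form an independent set.

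The optimum is thus at least $L/s^2$ in the first case, and equals $1$ if there is no independent set of size $r$. Take $L=s^j$ for a constant $j\ge2$. Then $n\le3s^{j+1}\le s^{j+3}$, so $L/s^2>n^{1-\varepsilon}$ when $j$ is large enough in terms of $\varepsilon$. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

We treat individual quotas directly. Thus $v$ is dropped if its power is below $q_v$, and $q$ is replaced by $q_v$ in \eqref{eq:slack}. The bound for members holds for every order of examination, by \eqref{eq:basic}. In an acyclic network, the components are single nodes. By Lemma~\ref{lem:comp}, the power of a node at its examination is then its final power, which gives the factor $1$.

\paragraph{Reductions.}
Choose $\delta\in(0,\min_v q_v)$ such that $p_S(v)<q_v$ implies $p_S(v)<q_v-\delta$ for all $S$ and $v$. This is possible because there are finitely many slates. For rational inputs, hitting probabilities solve linear systems with coefficients from the input. Cramer's rule then bounds the denominators of all powers and provides such a $\delta$ of polynomial bit length.

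Take $\beta$ from Lemma~\ref{lem:damp}. Then $p_S(v)\ge q_v$ if and only if $p^\beta_S(v)\ge q_v-\delta$. So any order produces the same slate in the original network as in the network $\beta P$ with quotas $q_v-\delta$. Moreover, $p^\beta_S(v)<8(q_v-\delta)$ implies $p_S(v)<8q_v$. \qa computes its order in this perturbed network.

By Lemma~\ref{lem:comp}, it now suffices to analyze the phases of Section~\ref{sec:general} on a single network in which all row sums are below $1$.

\paragraph{The backward walk.}
Let $H_B(v,u)$ be the probability that the backward walk from $v$ hits $B$, and does so first at $u$. Note that $t_A$ is nonnegative, vanishes on $A$, and does not increase when $A$ grows. Also, $R_A(v)>0$ for $v\notin A$. A maximum of costs over the empty set is taken to be $0$.

\begin{lemma}\label{lem:back}
Let $A,B\subseteq V$ and $v\in V$.
\begin{enumerate}
\item[(a)] If $v\notin A$, then $p_A(v)=t_A(v)/R_A(v)$.
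\item[(b)] We have $t_A(v)\le t_B(v)+\sum_{u\in B}H_B(v,u)\,t_A(u)$, with equality if $A\subseteq B$.
\item[(c)] If $v\notin A\cup B$, then $p_A(v)\le\big(t_B(v)+\max_{u\in B}t_A(u)\big)/R_B(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $N_A(u,v)$ be the expected number of visits to $v$ that the forward walk from $u$ makes before it hits $A$. Define $N_A^*$ in the same way for the backward walk. Reversing each path gives $N^*_A(v,u)=m(u)N_A(u,v)/m(v)$. In particular, $R_A(v)=N_A(v,v)/m(v)$. By the strong Markov property, $N_A(u,v)=\Prob_u[\tau_v<\tau_A]\,N_A(v,v)$. Therefore
\[
t_A(v)=\sum_u N_A^*(v,u)\frac{\mu(u)}{m(u)}=\sum_u\frac{\mu(u)N_A(u,v)}{m(v)}=p_A(v)R_A(v).
\]

(b) Split the backward walk at its first visit to $B$. The expected cost before this visit is $t_B(v)$. If the visit is at $u$, the expected cost from then until the walk next hits $A$ is $t_A(u)$. The two parts cover all visits counted by $t_A(v)$. If $A\subseteq B$, they cover no others.

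(c) Let $e_A$ be the expected cost of the backward walk from $v$ before it hits $A$ or returns to $v$. Splitting the walk at its visits to $v$ gives $t_A(v)=N_A^*(v,v)\,e_A=m(v)R_A(v)\,e_A$. By (a), $p_A(v)=m(v)e_A$, and likewise $p_B(v)=m(v)e_B$.

Let $b$ be the probability that the walk hits $B$ before returning to $v$. The number of visits to $v$ before $B$ is geometric, and each visit is the last with probability at least $b$. Hence $b\le 1/N_B^*(v,v)=1/(m(v)R_B(v))$. Splitting at the first visit to $B$ gives $e_A\le e_B+b\max_{u\in B}t_A(u)$. Multiply by $m(v)$ and apply (a) to $B$.
\end{proof}

\paragraph{The final costs are small.}
Let $S$ be the final slate. If $D\le0$ in some phase, then taking $B=(K\cup U)\setminus\{v\}$ in \eqref{eq:slack} shows that each $v\in U$ has power at least $8q_v$. So all of $U$ is kept. For the other phases we prove the following.

\begin{lemma}\label{lem:cost}
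For every phase with $D>0$, we have $t_S(v)\le\frac23D$ for all $v\in K\cup U$.
\end{lemma}
\begin{proof}
We use backward induction on the phases. Let $\ell_i=t_{A_{i-1}}(x_i)$. By the greedy choice, $\ell_1\ge\ell_2\ge\cdots$, and $t_{A_{i-1}}\le\ell_i$ on all of $W$. Let $j$ be the number of indices with $\ell_i\ge\frac29D$.

\smallskip
\emph{Step 1: $t_S\le\frac49D$ on $A_0$.}
We have $t_S=0$ on $K$, and also on $U\setminus W$ if no node of $U\setminus W$ is ever dropped. Otherwise there is a next phase, with unexamined set $U\setminus W$ and maximum slack $D'>0$. From one phase to the next, $K$ grows and $K\cup U$ shrinks. The maximum in \eqref{eq:slack} is thus taken over fewer sets, so slacks do not increase, and $D'\le\frac23D$. By induction, $t_S\le\frac23D'\le\frac49D$ on $U\setminus W$.

\smallskip
\emph{Step 2: $t_S\le\frac49D$ on $A_j$.}
Let $1\le i\le j$ and assume the bound on $A_{i-1}$. If $x_i$ is kept, then $t_S(x_i)=0$. Suppose that it is dropped. At its examination, the other nodes on the slate form the set $B=A_{i-1}\cup L$, where $L$ consists of the kept nodes among $x_{i+1},\dots,x_{|W|}$.

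By Lemma~\ref{lem:back}(a), $t_B(x_i)<q_{x_i}R_B(x_i)$. The set $B$ is among those allowed in \eqref{eq:slack} at the start of the phase, so
\[
D\ge 8q_{x_i}R_B(x_i)-t_B(x_i)>7t_B(x_i).
\]
In particular, $t_B(x_i)\le\frac4{27}D$.

Let $\lambda=\sum_{u\in L}H_B(x_i,u)$. Apply Lemma~\ref{lem:back}(b) with $A=A_{i-1}$. Since $t_{A_{i-1}}$ is zero on $A_{i-1}$ and at most $\ell_i$ on $L$, we get
\[
\ell_i\le\tfrac4{27}D+\lambda\ell_i .
\]
As $\ell_i\ge\frac29D$, it follows that $1-\lambda\le\frac23$. Now apply Lemma~\ref{lem:back}(b) with $A=S$. Since $t_S$ is zero on $L$ and at most $\frac49D$ on $A_{i-1}$,
\[
t_S(x_i)\le\tfrac4{27}D+(1-\lambda)\cdot\tfrac49D\le\tfrac4{27}D+\tfrac8{27}D=\tfrac49D .
\]

\emph{Step 3: the remaining nodes.}
For $i>j$ we have $t_{A_j}(x_i)\le\ell_{j+1}<\frac29D$. Lemma~\ref{lem:back}(b), with $A=S$ and $B=A_j$, gives $t_S(x_i)\le\frac29D+\frac49D=\frac23D$.
\end{proof}

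\paragraph{Stability.}
Let $v\notin S$. Then $v$ belongs to the set $W$ of some phase with $D>0$. Let $B\subseteq K\cup U$ attain its slack in that phase, so that $8q_vR_B(v)-t_B(v)>\frac23D$. Lemmas~\ref{lem:back}(c) and~\ref{lem:cost} give
\[
p_S(v)\le\frac{t_B(v)+\frac23D}{R_B(v)}<8q_v .
\]

\paragraph{Running time.}
Each phase examines at least one node. The quantities $\mu_C$, $m$, $t_A$ and $p_A$ are obtained from linear systems of polynomial bit length. It remains to compute the slack of a node $v$.

Give each visit to $u$ the reward $r(u)=(8q_v\mathbf 1_{u=v}-\mu(u))/m(u)$. Then $8q_vR_B(v)-t_B(v)$ is the expected reward that the backward walk from $v$ collects before it hits $B$. Consider the optimal stopping problem in which we must stop on $K$, may stop on $U\setminus\{v\}$, and must continue elsewhere. Its deterministic stationary policies are exactly the sets $B$ in \eqref{eq:slack}.

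All row sums of $P^*$ are below $1$, so this is a finite discounted Markov decision process. Such a process has an optimal deterministic stationary policy, and its value function is the least solution of the Bellman inequalities \cite[Chapter~6]{puterman}. Hence $\gamma(v)=f(v)$, where $f$ minimizes $\sum_u f(u)$ subject to
\[
f=0\ \text{ on }K,\qquad f\ge0\ \text{ on }U\setminus\{v\},\qquad f\ge r+P^*f\ \text{ on }V\setminus K .
\]
This is a linear program of polynomial size. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Take $j$ disjoint directed cycles of length $L\ge2$, and let $k=2j-1$. Any slate of size at most $k$ has at most one member in some cycle. That cycle contains an outsider of power at least $L-1$: the predecessor of the member, or any node if there is no member. The ratio of $L-1$ to $n/k$ is $(1-1/L)(2-1/j)$, which exceeds $c$ for large $L$ and $j$. By \eqref{eq:basic}, a slate with more than $k$ members violates Quota Support.

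For the upper bound, run a sequential selection through the components in topological order. By Lemma~\ref{lem:comp}, a dropped node that forms a component by itself has final power below $q$. Every other component is a cycle $x_1\to\dots\to x_r\to x_1$, and we examine it in the order $x_1,\dots,x_r$. Let $S$ be the final slate.

While $x_r$ is on the slate, the decisions on $x_{i+1},\dots,x_{r-1}$ do not affect the power of $x_i$. So every dropped $x_i$ satisfies $p_{S\cup\{x_r\}}(x_i)<q$. If $x_r$ is kept, we are done. Otherwise $p_S(x_r)<q$, and every dropped $x_i$ with $i<r$ satisfies $p_S(x_i)\le p_{S\cup\{x_r\}}(x_i)+p_S(x_r)<2q$. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:entitlement}}

Quota Support and \eqref{eq:basic} give $|S|\le k$. Let $\alpha=1$ and let $C$ be an isolated clique. When $j\ge1$ of its nodes are on the current slate, each has power $|C|/j$ by symmetry. Initially $j=|C|\ge|C|/q$. The examined nodes of $C$ are therefore dropped until $j=\lfloor|C|/q\rfloor$, and the rest are kept. This is Clique-Entitlement.

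For the extension we use payments, following the priceability argument of Peters and Skowron \cite{peters}. Give each node a budget of $1$. For each $v\in S$, let node $u$ pay
\[
\frac{q}{p_S(v)}\,\Prob_u\big[\tau_v<\tau_{S\setminus\{v\}}\big].
\]
Each member receives exactly $q$. No budget is exceeded, since $q\le p_S(v)$ and the events are disjoint for different members. Next, while there is an outsider that is reachable from nodes with a total remaining budget of at least $q$, add it and let those nodes pay $q$ in total. Every member costs $n/k$, so this ends with at most $k$ members.

Suppose that Group-Entitlement now fails for $Z$ and $\ell$. Nodes pay only for members that they can reach, so $Z$ has spent at most $(\ell-1)q$ and has at least $q$ left. At least one of the $\ell$ nodes reachable from all of $Z$ is an outsider. It could still be added, a contradiction.

Finally, fill any remaining seats arbitrarily. Both Group-Entitlement and $8$-Stability are preserved when members are added. \hfill\qed

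\subsection*{Proof of Theorem~\ref{thm:reciprocal}}

First consider a network whose row sums are below $1$ and in which \eqref{eq:rev} holds for all pairs of nodes. Let $N=(I-P)^{-1}$ and $g(u,v)=N(u,v)/\pi(v)$. By \eqref{eq:rev}, $g$ is symmetric. Define the energy of a slate $T$ by
\[
\Phi(T)=\sum_{v\in T}\sum_{u\in V}\mu(u)g(u,v)\;-\;q\sum_{v\in T}g(v,v)\;-\;q\sum_{\substack{\{u,v\}\subseteq T\\u\ne v}}g(u,v),
\]
where the last sum is over unordered pairs. For $\eta\ge0$, call a slate of eligible nodes \emph{$\eta$-optimal} if two conditions hold. Deleting a member does not increase $\Phi$. Adding an eligible outsider, or exchanging a member for one, increases $\Phi$ by at most $\eta$.

\begin{lemma}\label{lem:energy}
If $S$ is $\eta$-optimal, then $p_S(v)\le q+\eta\pi(v)$ for every eligible outsider $v$, and $\sum_{v\in S}p_S(v)\ge q|S|$.
\end{lemma}
\begin{proof}
For a slate $T$ and $v\in T$, let $\psi_T(v)=\Phi(T)-\Phi(T\setminus\{v\})$. The strong Markov property at $\tau_T$ gives $\sum_{u\in V}\mu(u)N(u,v)=\sum_{u\in T}p_T(u)N(u,v)$. Using this and then the symmetry of $g$, we obtain
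\[
\psi_T(v)=\sum_{u\in V}\mu(u)g(u,v)-q\sum_{u\in T}g(u,v)
=\sum_{u\in T}\big(p_T(u)-q\big)g(u,v)
=\sum_{u\in T}N(v,u)\,\frac{p_T(u)-q}{\pi(u)} .
\]
For $u,v\in T$, let $P_T(v,u)$ be the probability that the walk from $v$ visits $T$ at a positive time, and does so first at $u$. This is the transition matrix of the walk observed only on $T$. Counting visits gives $N|_{T\times T}=(I-P_T)^{-1}$. Inverting the previous display, we find
\begin{equation}\label{eq:key}
\frac{p_T(v)-q}{\pi(v)}=\psi_T(v)-\sum_{u\in T}P_T(v,u)\psi_T(u)\qquad\text{for all }v\in T.
\end{equation}

Let $v$ be an eligible outsider and let $T=S\cup\{v\}$. The right-hand side of \eqref{eq:key} equals
\[
\sum_{u\in T}P_T(v,u)\big(\Phi(T\setminus\{u\})-\Phi(S)\big)+\Big(1-\sum_{u\in T}P_T(v,u)\Big)\big(\Phi(T)-\Phi(S)\big).
\]
This is a convex combination of numbers that are at most $\eta$. Since $p_T(v)=p_S(v)$, the first claim follows.

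For the second claim, we may assume $S\neq\emptyset$. The matrix $\operatorname{diag}(\pi)(I-P_S)$ is the inverse of $g|_{S\times S}$, so it is symmetric. Multiply \eqref{eq:key} for $T=S$ by $\pi(v)$ and sum over $v\in S$. This gives
\[
\sum_{v\in S}\big(p_S(v)-q\big)=\sum_{u\in S}\pi(u)\,\psi_S(u)\Big(1-\sum_{v\in S}P_S(u,v)\Big).
\]
No deletion increases $\Phi$, so $\psi_S\ge0$ and the sum is nonnegative.
\end{proof}

Now take any reciprocal network with row sums below $1$. Go through its components in topological order. In the network on $C$ given by Lemma~\ref{lem:comp}, choose a slate of eligible nodes that maximizes $\Phi$. This slate is $0$-optimal. By Lemmas~\ref{lem:comp} and~\ref{lem:energy}, the union of the chosen slates satisfies (a).

For an arbitrary reciprocal network, apply this to the reciprocal networks $\beta P$ given by Lemma~\ref{lem:damp} for a sequence $\delta\to0$. Some slate occurs infinitely often, and the inequalities in (a) pass to the limit.

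For (b), let $q>M/(k+1)$. The slate from (a) satisfies $q|S|\le M$ by \eqref{eq:basic}, so $|S|\le k$. Let $q$ decrease to $M/(k+1)$ along a sequence. Again some slate occurs infinitely often, and under it every eligible outsider has power at most $M/(k+1)$. Adding eligible nodes until the size is $k$ preserves this bound. \hfill\qed

\subsection*{Proof of Theorem~\ref{thm:hare}}

Put $q=n/(k+\frac12)$, $\delta=\frac13(n/k-q)$ and $\eta=\delta/n$. Then $\delta\ge1/(9n)$. By Lemma~\ref{lem:damp}, we may replace the decay factor by some $\alpha<1$, at the price of underestimating each power by at most $\delta$. Let $\pi(v)=\max\{1,\deg^+(v)\}\le n$.

Treat the components in topological order, as in the previous proof. In each component, start from the empty slate and run a local search. Perform any deletion that increases $\Phi$, and any addition or exchange that increases it by more than $\eta$, until the slate is $\eta$-optimal. By Lemma~\ref{lem:energy}, the union $S$ satisfies $q|S|\le n$, so $|S|\le k$. In the original graph, every outsider has power at most $q+2\delta<n/k$. Fill the remaining seats arbitrarily.

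It remains to bound the number of steps in a component $C$. We claim that any two entries of its matrix $g$ differ by at most $4n$. If $\alpha\le\frac12$, all entries lie in $[0,2]$. Otherwise, fix $x\in C$ and put $f=g(x,\cdot)\ge0$. Write $u\sim v$ for adjacency within $C$, which is symmetric. The identity $N=I+NP$ reads
\[
\pi(v)f(v)=\mathbf 1_{v=x}+\alpha\sum_{u\sim v}f(u).
\]
Since $\pi(v)$ is at least the number of neighbors of $v$, we get $\alpha\sum_{u\sim v}(f(v)-f(u))\le\mathbf 1_{v=x}$. Sum this over a set of the form $\{v:f(v)\ge a\}$. The terms from edges inside the set cancel, and the terms from edges leaving it are positive. So $f$ changes by at most $1/\alpha\le2$ along each edge. Entries in one row of $g$ thus differ by at most $2n$, and the claim follows from symmetry.

The total weight in $C$ and the quota $q$ are both at most $n$. Hence the energies of two slates of equal size differ by at most $4n(n^2+qn^2)\le8n^4$. All values of $\Phi$ therefore lie in $n+1$ intervals of length $8n^4$. Since $\Phi$ increases at every step, there are at most $(n+1)(8n^4/\eta+1)$ additions and exchanges. There are no more deletions than additions. Each step takes polynomial time, and $1/\eta\le9n^2$. \hfill\qed

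\subsection*{Proof of Theorem~\ref{thm:char}}

Theorem~\ref{thm:reciprocal} shows that (i) implies (ii), and (iii) is a special case of (ii). We show that (iii) fails if (i) does. Irreducible chains on at most two states are reversible, so we may assume $n\ge3$. Let $\pi$ be the stationary distribution. For any nonempty $T$, the walk observed on $T$ is irreducible and has stationary measure $\pi|_T$.

We first find a triple on which the observed walk is not reversible. Suppose that there is none, and fix a node $o$. For $u,v\ne o$, let $N_o(u,v)$ be the expected number of visits to $v$ that the walk from $u$ makes before it hits $o$. This number is unchanged when the walk is observed only on $\{o,u,v\}$. Hence $\pi(u)N_o(u,v)=\pi(v)N_o(v,u)$. The matrix $N_o$ is the inverse of the restriction of $I-P$ to $V\setminus\{o\}$, so \eqref{eq:rev} holds for all $u,v\ne o$. As $o$ was arbitrary and $n\ge3$, this contradicts the failure of (i).

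Let $\{a,b,c\}$ be such a triple. Erase consecutive repetitions from the observed walk. This changes neither the order of first visits nor reversibility. Let $x,y,z$ be the probabilities of the transitions $a\to b$, $b\to c$ and $c\to a$ in the resulting chain. By Kolmogorov's criterion \cite{kelly}, this three-state chain is reversible if and only if $xyz=(1-x)(1-y)(1-z)$. After exchanging the names $b$ and $c$ if necessary, we therefore have
\[
xyz>(1-x)(1-y)(1-z).
\]
Make $a,b,c$ the eligible nodes, give all other nodes weight zero, and set
\[
\mu(a)=1-z+yz,\qquad \mu(b)=1-x+zx,\qquad \mu(c)=1-y+xy .
\]
These weights are nonnegative, and their total is $M=2+xyz+(1-x)(1-y)(1-z)<2(1+xyz)$. The three powers
\[
p_{\{b\}}(a)=\mu(a)+z\mu(c),\qquad p_{\{c\}}(b)=\mu(b)+x\mu(a),\qquad p_{\{a\}}(c)=\mu(c)+y\mu(b)
\]
all equal $1+xyz$, which exceeds $M/2$. Thus every slate consisting of one eligible node leaves an eligible outsider with power greater than $M/2$, and (iii) fails. \hfill\qed

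\end{document}
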